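# The Price of a Fixed Period: Tight Communication Bounds for Federated Linear Stochastic Approximation and TD Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication can be saved in federated linear stochastic approximation when agents always run the same number of local steps, as in FedLSA and SCAFFLSA. Let $K$ be the condition number given by the stability assumption under which these methods are analyzed. With exact oracles, communicating at every step takes order $K\log(1/\epsilon)$ rounds, and communicating at random times takes order $\sqrt K\log(1/\epsilon)$. We prove that *every* method with a fixed step size and a fixed number of local steps needs $\Omega(K^{2/3}\log(1/\epsilon))$ rounds, whatever its control variates, starting points and server rule. The obstruction is an aliasing effect caused by non-real eigenvalues. A preconditioned version of SCAFFLSA matches the bound up to powers of $\log K$ and keeps a linear speed-up in the number of agents. Two deterministic lengths of local training suffice to recover the exponent $1/2$. For federated TD learning with isotropic features, the bound becomes $\Omega((1-\gamma)^{-2/3}\log(1/\epsilon))$.

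## 1 Introduction

Federated algorithms save communication through local training. With heterogeneous agents, local training is usually paired with control variates [2]. Mangold et al. [1] studied this combination for federated linear stochastic approximation (LSA), where the system matrices need not be symmetric.

They analyze two corrected methods. SCAFFLSA communicates every $H$ steps. Scaffnew [3], treated in their Appendix F, uses the same local updates but communicates at random times. With exact oracles, the worst-case guarantees are of order $K^2$ rounds for the first and $\sqrt K$ for the second, where $K=1/(a\eta_\infty)$ comes from their stability assumption.

One might blame the analysis, or the particular update of the control variates, since fixed and random numbers of local steps often perform alike [5]. We show that part of the gap is due to the fixed period itself, and we find out how much. Our contributions are as follows.

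- We prove a lower bound for all randomized algorithms that use local training of a fixed length as a black box. It is at least $K^{2/3}\log(1/\epsilon)$ for every tuning. If Scaffnew's random length is replaced by its mean, the bound is $K\log(1/\epsilon)$, and local training then brings no gain at all.
- We attain the exponent $2/3$ with a preconditioned SCAFFLSA whose number of local steps scales as $1/(N\epsilon^2)$. With two lengths of local training, the same construction attains the optimal exponent $1/2$.
- We realize the hard instances as on-policy TD learning problems.

**Table 1.** Worst-case number of rounds with exact oracles, omitting the factor $\log(1/\epsilon)$.

| Algorithm | Length of local training | Rounds |
|---|---|---|
| SCAFFLSA [1, Cor. 5.2] | fixed | $O(K^2)$ |
| FedLSA | one step | $O(K)$ |
| Scaffnew [1, Cor. F.3], [4] | random | $O(\sqrt K)$ |
| **Any method (Cor. 4.2)** | fixed | $\Omega(K^{2/3})$ |
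| **Any method (Cor. 4.2)** | fixed at Scaffnew's mean | $\Omega(K)$ |
| **Algorithm 1 (Thm. 5.1)** | fixed | $\tilde O(K^{2/3})$ |
| **Algorithm 1 (Thm. 5.1)** | two fixed values | $\tilde O(\sqrt K)$ |

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the lower bound. Section 5 gives the matching algorithm and the application to TD learning. Proofs are in the appendices.

**Notations.** Norms are Euclidean or operator norms. The symbols $\lesssim$, $\gtrsim$ and $O$ hide universal constants, and $\tilde O$ also hides powers of $\log K$. The constants $\mathsf c,\mathsf c',\mathsf c_1,\mathsf c_2$ are universal. Throughout, $K$ is larger than a universal constant. We do not optimize any constant.

## 2 Related Work

**Local training with control variates.** Scaffold was introduced in [2]. Acceleration under random communication was proved in [3], refined in [6], and extended to cocoercive operators in [4]. For a fixed number of local steps, [7, 8] sharpen the analysis of Scaffold on minimization problems, whose Hessians are symmetric. Non-symmetric problems are treated in [1, 9]. Other methods accelerate by adding a proximal term to the local problem [10].

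**Lower bounds.** The bounds of [11, 12] allow general local computation. In our notation they give $\Omega(\sqrt K\log(1/\epsilon))$, which Scaffnew attains, so they cannot detect the effect of a schedule. The recent bounds of [13] concern homogeneous affine problems. Those of [14, 15] concern FedAvg and Scaffold specifically, and [16] treats a family of Q-learning schemes. To our knowledge, no earlier result separates fixed from random local training for all choices of control variates.

**Origins of the tools.** Periodic sampling is known to destroy the controllability of some oscillating modes [17], and this is the effect that we quantify. Chains split between two agents come from [11], and the use of polynomial approximation in oracle lower bounds from [18]. Our treatment of randomized algorithms is in the spirit of the block Krylov reduction of [19]. We also use an inequality of Tijdeman [20], whose short proof we include. The upper bound combines the proximal method of multipliers [21] with the idea, familiar from sliding methods [22], of calling an expensive operator less often than a cheap one.

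## 3 Federated LSA with Periodic Local Training

### 3.1 Federated Linear Stochastic Approximation

There are $N$ agents, who seek the solution $\theta_\star\in\mathbb R^d$ of $\sum_c\bar{\mathbf A}^c\theta_\star=\sum_c\bar{\mathbf b}^c$. We write $\theta_\star^c=(\bar{\mathbf A}^c)^{-1}\bar{\mathbf b}^c$. The following are assumptions A1 and A3 of [1].

**A1.** Agent $c$ observes i.i.d. square-integrable pairs $(\mathbf A^c_h,\mathbf b^c_h)$ with mean $(\bar{\mathbf A}^c,\bar{\mathbf b}^c)$, independently of the other agents.

**A2.** For all $c$, $u$ and $\eta\in(0,\eta_\infty]$, we have $\mathbb E^{1/2}\|(I-\eta\mathbf A^c_1)u\|^2\le(1-\eta a)\|u\|$.

Set $K=1/(a\eta_\infty)$. After rescaling the observations we may assume $\eta_\infty=1$, so that $a=1/K$. The noise level is $\bar\sigma=N^{-1}\sum_c\mathbb E\|\mathbf A_1^c\theta^c_\star-\mathbf b_1^c\|^2$. An instance is *normalized* if $\|\theta_\star\|\le1$ and $\|\theta_\star^c\|\le1$ for all $c$. It is *noiseless* if the observations equal their means.

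Call a matrix $B$ *admissible* if $\|I-B\|\le1-a$, that is, if

$$2\langle Bu,u\rangle\ge\|Bu\|^2+(2a-a^2)\|u\|^2\quad\text{for all }u.\tag{1}$$

Under A2 each $\bar{\mathbf A}^c$ is admissible, and for noiseless instances the converse holds. The admissible complex scalars form the disc

$$\mathbb D=\{x:|1-x|\le1-a\}=\{x:2\operatorname{Re}x\ge|x|^2+2a-a^2\}.$$

### 3.2 Periodic Methods

Fix $\eta\in(0,1]$ and $H\ge1$. We call $\tau=\eta H$ the *period*. In a *call* with starting point $\theta$ and control variate $\xi$, agent $c$ sets $\theta_0=\theta$ and runs

$$\theta_h=\theta_{h-1}-\eta(\mathbf A^c_h\theta_{h-1}-\mathbf b_h^c-\xi),\qquad h=1,\dots,H,$$

on fresh samples. It returns $\mathcal L^c(\theta,\xi)=\theta_H$. The mean of this answer is

$$\Gamma(\bar{\mathbf A}^c)\theta+C(\bar{\mathbf A}^c)(\xi+\bar{\mathbf b}^c),\qquad\Gamma(x)=(1-\eta x)^H,\quad C(x)=\frac{1-\Gamma(x)}x.\tag{2}$$

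**Definition 3.1.** A *periodic method* fixes a deterministic pair $(\eta,H)$, which may depend on $K$, $N$, $d$ and the number of rounds $T$. In each round it makes up to $Q$ simultaneous calls to each agent. The arguments of the calls, and the final output $\hat\theta$, are arbitrary measurable functions of internal randomness and of all agents' answers in earlier rounds.

FedLSA and SCAFFLSA are periodic methods with $Q=1$. So are their variants with server step sizes, momentum, adaptive server optimizers, Anderson acceleration, or agent-specific starting points. The definition excludes proximal local steps, averaging of iterates within a call, and extra operator evaluations between calls.

## 4 A Lower Bound for All Periodic Methods

### 4.1 Communication Complexity

Define $\Psi(\tau)$ as follows.

| $\tau$ | $\le K^{1/4}$ | $[K^{1/4},K^{1/3}]$ | $[K^{1/3},K^{1/2}]$ | $[K^{1/2},K^{5/6}]$ | $[K^{5/6},K]$ | $\ge K$ |
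|---|---|---|---|---|---|---|
| $\Psi(\tau)$ | $K^{3/4}$ | $K/\tau$ | $\tau^2$ | $K^{3/2}/\tau$ | $K^{1/4}\tau^{1/2}$ | $K^{3/4}$ |

**Theorem 4.1.** *Let $N$ be even, $T\ge1$ and $d\ge\mathsf cK^2NQT^3$. For every periodic method with period $\tau$ and $T$ rounds, there is a noiseless normalized instance in dimension $d$, satisfying A1 and A2, on which*

$$\mathbb E\|\hat\theta-\theta_\star\|^2\ge\frac1{256}\exp\Big(-\frac{\mathsf c\,T}{\Psi(\tau)}\Big).$$

The minimum of $\Psi$ is $K^{2/3}$, which gives the following.

**Corollary 4.2.** *Let $\epsilon\le1/256$. A dimension-free guarantee of mean squared error $\epsilon^2$ for a periodic method requires $T\gtrsim K^{2/3}\log(1/\epsilon)$. If $\tau\asymp\sqrt K$, it requires $T\gtrsim K\log(1/\epsilon)$.*

On noiseless instances, Scaffnew reaches $O(\sqrt K\log(1/\epsilon))$ rounds with a random period whose mean is of order $\sqrt K$ [1, Cor. F.3]. Once the period is frozen at that mean, no algorithm improves on the order of FedLSA with $H=1$.

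### 4.2 Reduction to a Scalar Approximation Problem

Let $\mathcal P_D$ be the real span of the polynomials $\Gamma^iC^j$ with $i+j\le D$. By (2), these are the functions of its own matrix that an agent can apply through $D$ successive calls. Set

$$f_0(x)=\frac1{x+a},\qquad f_1(x)=x.$$

We say that $f$ is *$(D,E)$-hard* if no $P\in\mathcal P_D$ satisfies $|f-P|\le E\operatorname{Re}f$ on all of $\mathbb D$.

**Proposition 4.3.** *Suppose that $f_0$ or $f_1$ is $(D,E)$-hard with $E\ge64$. Let $N$ be even and let $d$ exceed a universal multiple of $(D+1)^4NQT^3$. Then every periodic method with parameters $(\eta,H)$ has a noiseless normalized instance on which*

$$\mathbb E\|\hat\theta-\theta_\star\|^2\ge\frac1{256}\exp\Big(-\frac{64\,T}{(D+1)E}\Big).$$

The proof, in Appendix A, turns a dual certificate of hardness into a block that takes $D+1$ rounds to cross. These blocks are chained so that the solution spreads over at least order $E$ of them. The two difficulties therefore multiply.

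**Proposition 4.4.** *For every $(\eta,H)$, the following hold.*

*(a) The function $f_0$ is $\big(\lfloor\min(\sqrt K/\tau,K^{1/4})\rfloor,\ \mathsf c'\sqrt K\big)$-hard.*

*(b) If $\tau\ge K^{1/3}$ and $\Lambda=\min(\tau,\sqrt K)$, then $f_0$ is $\big(\lfloor\Lambda^2/\tau\rfloor,\ \mathsf c'\Lambda\big)$-hard.*

*(c) If $\tau\ge\sqrt K$ and $J=\lfloor K^{-1/4}\min(\tau,K)^{1/2}\rfloor$, then $f_1$ is $\big(2J+2,\ \mathsf c'\sqrt K\big)$-hard.*

Part (a) says that short calls make little progress. Part (b) is the aliasing effect. A mode that makes a whole number of turns during a call has $\Gamma=1$ and $C=0$ in either direction of rotation, so a call cannot tell the two directions apart. Part (c) says that very long calls mostly reveal the inverse of the local matrix, from which the matrix itself is slow to recover. The proof is in Appendix B.

*Proof of Theorem 4.1.* In all three cases $D\le\sqrt K$ and $E\ge64$ for large $K$. Up to constants, $(D+1)E$ is at least

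$$\min(K/\tau,K^{3/4}),\qquad\min(\tau^2,K^{3/2}/\tau),\qquad K^{1/4}\min(\tau,K)^{1/2},$$

respectively. Apply Proposition 4.3 with (a) when $\tau\le K^{1/3}$, with (b) when $K^{1/3}\le\tau\le K^{5/6}$, and with (c) otherwise. ∎

## 5 Matching the Bound by Preconditioning SCAFFLSA

### 5.1 Algorithm and Convergence Rate

Let $\mathcal H=(\mathbb R^d)^N$, with $\|v\|^2=N^{-1}\sum_c\|v^c\|^2$. Let $\Pi$ be the projection that averages over agents, and identify its range $\mathcal H_0$ with $\mathbb R^d$. Put $A=\operatorname{diag}(\bar{\mathbf A}^c)$, $\mathsf G_H=\Gamma(A)$ and $\mathsf F_H=C(A)/\tau$.

By (2), $\mathcal L(v,0)-\mathcal L(0,0)$ is an unbiased estimate of $\mathsf G_Hv$, and $\mathcal L(0,v/\tau)-\mathcal L(0,0)$ is an unbiased estimate of $\mathsf F_Hv$. A *program* is a fixed finite sequence of linear combinations and applications of $\mathsf G_H$, $\mathsf F_H$ and $\Pi$. Its *length* is the number of these applications. Each of them takes at most two rounds with $Q=1$.

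> **Algorithm 1: Preconditioned SCAFFLSA**
>
> **Input:** $\tau$, $H$, $\eta=\tau/H$, and a program $\mathcal X$ acting on $\mathcal H_0\times\mathcal H$. Set $\theta_0=0$ and $u_0=0$.
>
> **For** $k=0,1,\dots$:
> 1. Each agent computes $\varrho_k^c=\mathcal L^c(\theta_k,u_k^c/\tau)-\theta_k$.
> 2. Set $(\theta_{k+1},u_{k+1})=(\theta_k,u_k)-\mathcal X(\Pi u_k,\varrho_k)$.

SCAFFLSA is the case $\mathcal X(g,\varrho)=(-\Pi\varrho,(I-\Pi)\varrho)$. We choose $\mathcal X$ instead to invert, approximately, the map from errors to residuals.

**Theorem 5.1.** *Let $1\le\tau\le\sqrt K$. There are a program $\mathcal X$ and a constant $\mathsf c_K$, both depending only on $(K,\tau)$, with the following property. Consider any normalized instance satisfying A1 and A2, any $\epsilon\le1/2$, and any*

$$H\ge\mathsf c_K\Big(1+\frac{1+\bar\sigma}{N\epsilon^2}\Big).$$

*Then Algorithm 1 reaches mean squared error $\epsilon^2$ in*

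$$T=\tilde O\big((K/\tau+\tau^2)\log(1/\epsilon)\big)$$

*rounds. For $\tau=K^{1/3}$, this is $\tilde O(K^{2/3}\log(1/\epsilon))$.*

*If $\tau=\sqrt K$ and the program may also make calls with $\lceil K/\eta\rceil$ local steps, the same statement holds with $T=\tilde O(\sqrt K\log(1/\epsilon))$.*

The proof is in Appendix C. Theorem 4.1 is thus tight, up to powers of $\log K$, on the whole range $K^{1/4}\le\tau\le K^{1/2}$. The rate with two lengths is also optimal up to such factors (Remark A.1). The number of local steps has the $1/(N\epsilon^2)$ scaling of [1], but we do not quantify $\mathsf c_K$.

### 5.2 Application to Federated TD(0)

In federated TD(0) with features $\varphi$ and discount factor $\gamma$, agent $c$ observes

$$\mathbf A^c=\varphi(s)(\varphi(s)-\gamma\varphi(s'))^\top,\qquad\mathbf b^c=r^c(s)\varphi(s),$$

where the pairs $(s,s')$ are i.i.d. stationary transitions of its own chain. Call a periodic method *linear* if its queries and output are deterministic linear combinations of earlier answers. Federated TD(0) and SCAFFTD(0) of [1], started at zero, are linear.

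**Corollary 5.2.** *Let $\gamma$ be close enough to $1$, and let $N,T,d$ be as in Theorem 4.1 with $K=1/(1-\gamma^2)$. For every linear periodic method, there is a federated TD problem with rewards in $[0,1]$, unit-norm features, and feature covariance $I/d$ at every agent, on which*

$$\mathbb E\|\hat\theta-\theta_\star\|^2\ge2^{-10}\exp\big(-\mathsf c\,(1-\gamma^2)^{2/3}\,T\big).$$

*If agents use expected TD updates, this holds for every periodic method.*

The proof is in Appendix D. For isotropic features the exponent is sharp. Indeed, Cauchy–Schwarz gives $\|I-d\bar{\mathbf A}^c\|\le\gamma$, so Theorem 5.1 applies to expected updates with $K=1/(1-\gamma)$.

## 6 Conclusion

Under the assumptions of SCAFFLSA, local training of a single length has communication complexity $\tilde\Theta(K^{2/3}\log(1/\epsilon))$. Better control variates can lower the exponent to $2/3$ and no further, while a second length lowers it to $1/2$. We leave open the sharpness of $\Psi$ outside $[K^{1/4},K^{1/2}]$, the best dependence of $H$ on $K$, and the complexity in low dimension.

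## Appendix A. Hard Instances: Proof of Proposition 4.3

Let $f\in\{f_0,f_1\}$ be $(D,E)$-hard.

**Step 1: a block built from a dual certificate.** For $x\in\mathbb D$, the set $\{P\in\mathcal P_D:|f(x)-P(x)|\le E\operatorname{Re}f(x)\}$ is closed and convex. These sets have empty intersection. Finitely many of them have a bounded intersection, since the degree of $P$ is bounded. By compactness and Helly's theorem, the intersection is already empty for some points $x_1,\dots,x_n$ with $n\le(D+1)^2+1$.

Apply Hahn–Banach with the norm $\max_k|g(x_k)|/\operatorname{Re}f(x_k)$. This gives $\mu_k\in\mathbb C$ with $\sum_k|\mu_k|=1$ and

$$\operatorname{Re}\sum_k\mu_kP(x_k)=0\ \ (P\in\mathcal P_D),\qquad\operatorname{Re}\sum_k\mu_kf(x_k)\ge E\ell,\qquad\ell:=\sum_k|\mu_k|\operatorname{Re}f(x_k).$$

Discard the indices with $\mu_k=0$. View $V=\mathbb C^n$ as a real Euclidean space, with $\langle u,v\rangle=\operatorname{Re}\sum_k\bar u_kv_k$. Set $B=\operatorname{diag}(x_k)$, $p_k=|\mu_k|^{1/2}$ and $q_k=\bar\mu_k|\mu_k|^{-1/2}$. Then $B$ is admissible, $p$ and $q$ are orthonormal, and

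$$q\perp\mathcal P_D(B)p,\qquad\langle q,f(B)p\rangle\ge E\ell,\qquad\langle p,f(B)p\rangle=\langle q,f(B)q\rangle=\ell.\tag{3}$$

**Step 2: transmission through the block.** Let $\Pi^\circ$ be the projection onto $V^\circ=\{p,q\}^\perp$. Put $s=a$ if $f=f_0$, and $s=1$ if $f=f_1$. For each $z\in\operatorname{span}(p,q)$, there is a unique $u(z)\in z+V^\circ$ such that

$$Sz:=(B+s\Pi^\circ)u(z)\in\operatorname{span}(p,q).$$

Thus $S$ is a $2\times2$ Schur complement, and we write $S_{qp}=\langle q,Sp\rangle$ and so on. For $z\ne0$ we have $\langle Sz,z\rangle\ge\langle Bu(z),u(z)\rangle>0$. Hence $|S_{pq}+S_{qp}|<\operatorname{tr}S$. We claim that

$$t:=\operatorname{tr}S/|S_{qp}|\le8/E.$$

- If $f=f_0$, then $(B+aI)u(z)=(S+aI)z$. So $S+aI$ is the inverse of the compression $R$ of $f_0(B)$ to $\operatorname{span}(p,q)$. The $2\times2$ inversion formula and (3) give $0<\operatorname{tr}S\le2\ell/\det R$ and $|S_{qp}|\ge E\ell/\det R$.
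- If $f=f_1$, the compression of $B+I$ to $V^\circ$ has an inverse of norm at most $1$. For $z,z'\in\{p,q\}$, it follows that $|\langle z',(S-B)z\rangle|\le\|B^\top z'\|\|Bz\|=\sum_k|\mu_k||x_k|^2\le2\ell$. Hence $\operatorname{tr}S\le6\ell$ and $|S_{qp}|\ge(E-2)\ell$.

This proves the claim. From now on we only need the first property in (3), so we may change the sign of $q$ to have $S_{qp}<0$.

Consider the polynomial $S_{qp}+r\operatorname{tr}S+r^2S_{pq}$. It is positive at $r=1$. Since $S_{pq}\le(1+t)|S_{qp}|$, it is at most $-4t^2|S_{qp}|$ at $r=1-2t$. It therefore has a root $r\in(1-16/E,1)$. With $u=u(p+rq)$ and $\lambda=S_{pp}+rS_{pq}$, this means

$$(B+s\Pi^\circ)u=\lambda(p-rq).\tag{4}$$

The component of $Bu$ in $\operatorname{span}(p,q)$ is $\lambda(p-rq)$. So (1) gives

$$2\lambda(1-r^2)\ge2\langle Bu,u\rangle\ge(\lambda^2+2a-a^2)(1+r^2),$$

and consequently $\lambda\in\mathbb D$.

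**Step 3: the chain.** Let $j_0=\lceil T/(D+1)\rceil$ and $L=2j_0+3$. Let $\mathcal V$ be the orthogonal sum of lines spanned by unit vectors $e_0,\dots,e_L$ and of copies $V_1^\circ,\dots,V_L^\circ$ of $V^\circ$. Identify $V_j=\mathbb Re_{j-1}\oplus V_j^\circ\oplus\mathbb Re_j$ with $V$ through $p=e_{j-1}$ and $q=e_j$. Define two matrices:

- $A^1$ acts as $B$ on $V_j$ for odd $j$, and as $s$ on $V_j^\circ$ for even $j$.
- $A^2$ acts as $B$ on $V_j$ for even $j$, as $s$ on $V_j^\circ$ for odd $j$, as $1$ on $e_0$, and as $\lambda$ on $e_L$.

Both are orthogonal sums of admissible blocks, so both are admissible.

Let $\vartheta$ be the vector whose component in each $V_j$ is $r^{j-1}u$. By (4), block $j$ contributes $\lambda(r^{j-1}e_{j-1}-r^je_j)$ to $(A^1+A^2)\vartheta$. These terms telescope, and adding the two endpoint terms gives

$$(A^1+A^2)\vartheta=(1+\lambda)e_0.$$

Set $b^1=0$ and $b^2=(1+\lambda)e_0$, and give each pair $(A^i,b^i)$ to half of the agents. The global solution is $\vartheta$. The local solutions are $0$ and $b^2$, and $\|b^2\|\le3\|\vartheta\|$. Rescale $b^2$ so that $\|\vartheta\|=1/4$. The instance is then normalized.

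Let $W_0=\mathbb Re_0$ and $W_j=V_1+\dots+V_j$. For $0\le i<L$, the squared norm of $\vartheta$ on $\mathbb Re_i\oplus V_{i+1}^\circ$ is proportional to $r^{2i}$. The pieces with $i>j_0$, together with $\mathbb Re_L$, are orthogonal to $W_{j_0}$. Their mass is at least $r^{2(j_0+1)}$ times that of the remaining pieces. Using $r\ge\max(3/4,\mathrm e^{-32/E})$ and $j_0+1\le T/(D+1)+2$, we get

$$\operatorname{dist}(\vartheta,W_{j_0})^2\ge\frac12r^{2(j_0+1)}\|\vartheta\|^2\ge\frac1{128}\exp\Big(-\frac{64T}{(D+1)E}\Big).\tag{5}$$

**Step 4: each block takes $D+1$ rounds.** For $1\le j\le L$ and $0\le i\le D$, define

$$F_{(j-1)(D+1)+i}=W_{j-1}+\mathcal P_i(B)p,$$

where the second summand lies in $V_j$. These subspaces increase, $b^1,b^2\in F_0$, and $F_T\subset W_{j_0}$.

We claim that $\Gamma(A^c)$ and $C(A^c)$ map $F_k$ into $F_{k+1}$. Write $k=(j-1)(D+1)+i$. By (3), $W_{j-1}\subset F_k\subset W_{j-1}\oplus V_j^\circ$.

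One of the two matrices preserves $W_{j-1}$ and is scalar on $V_j^\circ$, so it preserves $F_k$. The other preserves $W_{j-1}\cap e_{j-1}^\perp$ and equals $B$ on $V_j$. For that matrix, $\Gamma$ and $C$ map $F_k$ into $W_{j-1}+\mathcal P_{i+1}(B)p$. This space is $F_{k+1}$ if $i<D$, and lies in $W_j=F_{k+1}$ if $i=D$.

**Step 5: arbitrary randomized methods.** Fix the internal randomness of the method. It submits at most $Q'=2NQT+1$ vectors, counting its output. Let $n'=\dim\mathcal V$ and $m=2n'Q'$, and let $w\in\mathbb R^m$ be a unit vector. On $\mathcal V\otimes\mathbb R^m$, use the matrices $O(A^c\otimes I)O^\top$ and the vectors $O(b^c\otimes w)$, where $O$ is a Haar orthogonal matrix. The solution is $\theta_\star=O(\vartheta\otimes w)$.

We sample $O$ gradually, revealing its restriction to a growing subspace $\mathcal E$, initially $\{0\}$. By invariance of Haar measure, given everything revealed, $O$ restricted to $\mathcal E^\perp$ is a uniform isometry onto $(O\mathcal E)^\perp$. Draw independent standard Gaussian vectors $g_1,\dots,g_{Q'}$ in $\mathcal V\otimes\mathbb R^m$. Each round is processed in two stages.

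1. For each submitted vector, let $v'$ be its component orthogonal to $O\mathcal E$. If $v'\neq0$, then $O^\top v'$ has a uniform direction in $\mathcal E^\perp$. Generate this direction by projecting the next unused $g_i$ onto $\mathcal E^\perp$, and add $g_i$ to $\mathcal E$.
2. Formula (2) now determines the preimage under $O$ of each answer. Add these preimages to $\mathcal E$ and reveal their images.

The output is processed as in stage 1.

View the $g_i$ as $n'\times m$ matrices, and let $\mathcal G\subset\mathbb R^m$ be the span of all their rows. It is a uniform subspace of dimension $m/2$. The space $\mathcal V\otimes\mathcal G$ contains every $g_i$ and is invariant under $A^c\otimes I$. By Step 4 and induction, after round $k$ we have $\mathcal E\subset F_k\otimes w+\mathcal V\otimes\mathcal G$. In particular, $O^\top\hat\theta\in F_T\otimes w+\mathcal V\otimes\mathcal G$.

Projecting onto $F_T^\perp\otimes\mathcal G^\perp$ gives

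$$\|\hat\theta-\theta_\star\|\ge\operatorname{dist}(\vartheta,F_T)\operatorname{dist}(w,\mathcal G).$$

Since $\mathbb E\operatorname{dist}(w,\mathcal G)^2=1/2$, inequality (5) yields the claimed bound on average over $O$. After averaging over the internal randomness as well, some fixed $O$ attains it.

The dimension is $n'm=O((D+1)^4NQT^3)$. To reach any larger dimension, append coordinates on which the matrices are the identity and the vectors vanish. Answers on these coordinates carry no information. ∎

**Remark A.1.** The point $x=2a+\mathrm i\sqrt a\in\mathbb D$ shows that $f_1$ is $(0,\sqrt K/3)$-hard. For $D=0$ we have $F_k=W_k$, and *every* polynomial in $A^c$ maps $W_k$ into $W_{k+1}$. The proof thus recovers the classical $\Omega(\sqrt K\log(1/\epsilon))$ bound [11, 12] for calls of arbitrary lengths.

## Appendix B. Approximation Bounds: Proof of Proposition 4.4

### B.1 Technical Lemmas

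For $P\in\mathcal P_D$, put

$$\Phi(x)=(x+a)^2\big(f_0(x)-P(x)\big)=(x+a)-(x+a)^2P(x),\qquad n_D=(D+1)^2+D\tau.$$

The degree of $\Phi$ can be huge when $\eta$ is small. The next lemma shows that $\Phi$ nevertheless grows like a polynomial of degree $O(n_D)$.

**Lemma B.1.** *We have $\max_{|1-x|=2}|\Phi|\le\mathrm e^{\mathsf c_1n_D}\max_{\mathbb D}|\Phi|$.*

*Proof.* If $\eta\ge1/10$, then $\deg\Phi\le10D\tau+2$. The maximum principle applied to $\Phi(x)/(1-x)^{\deg\Phi}$ outside $\mathbb D$ gives the bound with the factor $4^{\deg\Phi}$.

For $\eta<1/10$ we use the following form of Tijdeman's inequality. If $F(\zeta)=\sum_{i=1}^n\beta_i\mathrm e^{\omega_i\zeta}$ with distinct $\omega_i\in[0,\Omega]$, then

$$\max_{|\zeta|\le3}|F|\le12^n\mathrm e^{4\Omega}\,\mathfrak m,\qquad\mathfrak m=\max_{|\zeta|\le1/4}|F|.\tag{6}$$

To prove it, interpolate $\omega\mapsto\mathrm e^{\omega\zeta}$ at the $\omega_i$ in Newton form, $\sum_{l<n}d_l\prod_{i\le l}(\omega-\omega_i)$. The divided differences satisfy $|d_l|\le|\zeta|^l\mathrm e^{\Omega|\zeta|}/l!$, and

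$$F(\zeta)=\sum_{l<n}d_l\Big[\prod_{i\le l}(\partial-\omega_i)F\Big](0).$$

By Cauchy's estimates, the bracket has modulus at most $\sum_j\binom lj\Omega^{l-j}j!\,4^j\mathfrak m\le l!\,4^l\mathrm e^{\Omega/4}\mathfrak m$. Summing over $l$ gives (6).

Now $x^D\Phi(x)$ is a combination of the functions $x^l\Gamma^i$ with $l\le D+2$ and $i\le D$. It is therefore a combination of at most $(D+1)(D+3)$ powers of $1-\eta x$, with exponents at most $DH+D+2$. The substitution $1-\eta x=(1-\eta)\mathrm e^{\eta\zeta}$ turns it into a function $F$ as above, with $\Omega=D\tau+D+2$.

If $|\zeta|\le1/4$, then $|1-x|\le\mathrm e^{1/4}-1$, so $x\in\mathbb D$ and $|x|\le2$. Every $x$ with $|1-x|=2$ satisfies $|x|\ge1$ and corresponds to some $\zeta$ with $|\zeta|\le2/(1-3\eta)\le3$. Hence (6) gives the lemma, at the price of a further factor $2^D$. ∎

**Lemma B.2.** *Suppose that $|f_0-P|\le E\operatorname{Re}f_0$ on $\mathbb D$, and let $\sqrt a\le y\le1/2$. Then for $|x|\le y$,*

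$$|\Phi(x)|\le16Ey^2\exp\big(2\mathsf c_1n_D\operatorname{dist}(x,\mathbb D)\big).$$

*Proof.* On $\mathbb D$ we have $|\Phi(x)|\le E\operatorname{Re}(x+a)\le2E$. On $\partial\mathbb D$ we have $2\operatorname{Re}x=|x|^2+2a-a^2$. Since $4a\le y\le1/2$, this gives on $\partial\mathbb D$

$$|\Phi(x)|\le2E(|x|^2+y^2),\qquad|x\pm y|^2\ge\tfrac12(|x|^2+y^2).$$

The function $\Phi(x)/(x+y)^2$ is holomorphic on $\mathbb D$, hence bounded there by $4E$. This proves the lemma for $x\in\mathbb D$.

The function $\Phi(x)/(x-y)^2$ is holomorphic on the annulus $1-a\le|1-x|\le2$. It is bounded by $4E$ on the inner circle. By Lemma B.1, it is bounded by $2E\mathrm e^{\mathsf c_1n_D}$ on the outer circle. At distance $\delta$ from $\mathbb D$, Hadamard's three-circle theorem bounds it by $4E\mathrm e^{\mathsf c_1n_Dt}$, where

$$t=\frac{\log(1+\delta/(1-a))}{\log(2/(1-a))}\le2\delta.$$

Since $|x-y|\le2y$, the lemma follows. ∎

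### B.2 Proof of the Proposition

In each case we assume that some $P\in\mathcal P_D$ satisfies $|f-P|\le E\operatorname{Re}f$ on $\mathbb D$, and we bound $E$ from below.

**(a) Short calls.** Here $n_D\le5\sqrt K$. On the circle $|x+a|=\sqrt a$, both $|x|$ and $\operatorname{dist}(x,\mathbb D)$ are at most $2\sqrt a$. Cauchy's estimate and Lemma B.2 with $y=2\sqrt a$ give

$$1=\Phi'(-a)\le64E\sqrt a\,\mathrm e^{20\mathsf c_1}.$$

Thus $E\gtrsim\sqrt K$.

**(b) Aliasing.** Here $D\le\Lambda$ and $n_D\le5\Lambda^2$. Let $k=\lceil\tau\sqrt a\rceil$ and $y=2\pi k/\tau$, so that $2\pi/\Lambda\le y\le4\pi/\Lambda\le1/2$. Set $x_*=(1-\mathrm e^{\mathrm i\eta y})/\eta$.

Since $\eta yH=2\pi k$, we have $\Gamma(x_*)=1$ and $C(x_*)=0$. Hence $P(x_*)$ is real. Moreover $|x_*|\le y$, $|\operatorname{Im}x_*|\ge y/2$ and $\operatorname{Re}x_*\ge0$. In particular $\operatorname{dist}(x_*,\mathbb D)\le y^2/2+a\le y^2$. Lemma B.2 gives

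$$\frac y2\le|x_*+a|^2\,\big|\operatorname{Im}(f_0-P)(x_*)\big|\le|\Phi(x_*)|\le16Ey^2\mathrm e^{160\pi^2\mathsf c_1}.$$

Thus $E\gtrsim1/y\gtrsim\Lambda$.

**(c) Long calls.** We work on a level set of $\Gamma$. Let $\delta=1000a$ and $\rho=1-\eta\delta$, and consider the points

$$(1-\rho\,\mathrm e^{2\pi\mathrm ik/H})/\eta,\qquad0\le k\le H/2.$$

At these points and their conjugates, $\Gamma=\rho^H$. So on this set $P$ agrees with a single polynomial in $1/x$ of degree at most $D=2J+2$. The moduli of the points increase from $\delta$ to at least $1$, in steps of at most $2\pi/\tau\le\varsigma:=2\pi\sqrt a/J^2$.

*Choice of nodes.* Put $w_{-1}=2^{-1/2}$ and $w_j=(j^2+1)^{1/2}$ for $0\le j\le J$. Among the points above, choose $x_J,x_{J-1},\dots,x_{-1}$ in turn so that

$$0\le|x_J|-\frac{\sqrt a}{w_J}\le\varsigma,\qquad0\le|x_j|-\frac{w_{j+1}|x_{j+1}|}{w_j}\le\varsigma.$$

Then $w_j|x_j|$ is non-increasing in $j$, and

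$$\sqrt a\le w_j|x_j|\le\sqrt a+\varsigma\sum_iw_i\le28\sqrt a.$$

The moduli are therefore distinct and lie in $[a^{3/4}/2,\,40\sqrt a]$, so every choice is possible. From $|1-\eta x_j|=\rho$ we get $\delta\le\operatorname{Re}x_j\le\delta+|x_j|^2/2\le1800a$. Hence $x_j\in\mathbb D$ and $|\operatorname{Im}x_j|\ge|x_j|/2$.

*A divided difference.* On the $D+2$ nodes $x_j,\bar x_j$, the function $x^D(x-P(x))$ agrees with a monic polynomial of degree $D+1$. Its divided difference on these nodes is therefore $1$. Writing the nodes in polar form about $1/\eta$ gives

$$|x_j-x_i|\,|x_j-\bar x_i|=\rho\,\big||x_j|^2-|x_i|^2\big|.$$

Since $|x-P(x)|\le1800aE$ at each node, the explicit formula for the divided difference yields

$$1\le1800aE\sum_{j=-1}^J\frac{\rho^{-(J+1)}}{|\operatorname{Im}x_j|}\prod_{i\ne j}\Big|1-\frac{|x_i|^2}{|x_j|^2}\Big|^{-1}.\tag{7}$$

*Bounding the products.* The monotonicity of $w_j|x_j|$ implies $\big|1-|x_i|^2/|x_j|^2\big|\ge|1-w_j^2/w_i^2|$. So the $j$-th product in (7) is at most

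$$\pi_j=\prod_{i\ne j}\frac{w_i^2}{|w_i^2-w_j^2|}.$$

Since $\prod_{i\ge1}(1+i^{-2})=\sinh(\pi)/\pi<4$, we have $\pi_{-1}\le8$ and $\prod_{i=0}^Jw_i^2\le4(J!)^2$. For $j\ge0$, the factor with $i=-1$ is at most $w_j^{-2}$, and

$$\prod_{0\le i\le J,\ i\ne j}|i^2-j^2|\ge\tfrac12(J-j)!\,(J+j)!\ge\tfrac12(J!)^2.$$

Thus $\pi_j\le8w_j^{-4}$ for every $j$. Also $\rho^{J+1}\ge1/2$ and $|\operatorname{Im}x_j|^{-1}\le2w_j/\sqrt a$. Now (7) gives $1\lesssim E\sqrt a\sum_jw_j^{-3}\lesssim E\sqrt a$, so $E\gtrsim\sqrt K$. ∎

## Appendix C. Analysis of Algorithm 1: Proof of Theorem 5.1

### C.1 Technical Lemmas

Let $Z=\tau A$ and $\phi(z)=(1-\mathrm e^{-z})/z=\int_0^1\mathrm e^{-tz}\,dt$. As $H\to\infty$ with $\tau$ fixed, $\mathsf G_H\to\mathsf G=\mathrm e^{-Z}$ and $\mathsf F_H\to\mathsf F=\phi(Z)$. The convergence is uniform over instances because $\|Z\|\le2\tau$. Likewise, calls of the second length give $\mathrm e^{-KA}$ and $\phi(KA)$ in the limit. We first build programs from these limiting maps.

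We use von Neumann's inequality in the following form: if $A$ is admissible and $g$ is holomorphic near $\mathbb D$, then $\|g(A)\|\le\max_{\mathbb D}|g|$. In particular, $\|\mathsf G\|\le\mathrm e^{-a\tau}$ and $\|\mathsf F\|<1$.

Say that an instance-dependent linear map $X$ has *cost $n$* if two conditions hold. First, $\|X\|\le K^{O(1)}$. Second, for each $\delta\in(0,1)$, a single program of length $n\log^{O(1)}(K/\delta)$ approximates $X$ within $\delta$ on all instances, for all $N$ and $d$. An output in $\mathcal H_0$ is always produced by a final application of $\Pi$. We use the following two rules a bounded number of times.

- Sums and products of boundedly many maps of cost $n$, with coefficients of size $K^{O(1)}$, have cost $n$.
- Suppose $X$ has cost $n$ and has norm at most $1-1/m$, with $m\le K^{O(1)}$, in a norm equivalent to ours within a factor $K^{O(1)}$. Then $(I-X)^{-1}$ has cost $mn$. Indeed, approximate $X$ within $\delta K^{-O(1)}$ and keep $O(m\log(K/\delta))$ terms of the Neumann series.

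We split $Z^{-1}$ into the inverse of a cheap map and a bounded remainder:

$$Z^{-1}=U^{-1}+\chi(Z),\qquad U=2(I-\mathsf F),\qquad\chi(z)=\frac1z-\frac1{2(1-\phi(z))}.$$

**Lemma C.1.** *There is a universal $M\ge1$ such that $\|\chi(Z)\|\le M/2$. Moreover, $\chi(Z)$ has cost $\tau$.*

*Proof.* Since $2(1-\phi(z))=z+O(z^2)$, the function $\chi$ is holomorphic at $0$. Elsewhere in the closed right half-plane, $\operatorname{Re}\phi<1$ and $|\phi(z)|\le2/|z|$. So $\chi$ is bounded on this half-plane, which gives the first claim.

Near $0$, expand $\chi$ in powers of the local coordinate $1-\mathrm e^{-z}$, and let $\chi_k$ be the sum of the terms of degree less than $k$. The coefficients grow at most geometrically, and $|1-\mathrm e^{-z}|\le\min(|z|,2)$ on the half-plane. With $\sigma=\min(|z|,1)$, it follows that

$$|\chi(z)-\chi_k(z)|\le(\mathsf c_2\sigma)^k\qquad(\operatorname{Re}z\ge0,\ k\ge1).$$

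For $|z|$ below a universal radius, this is the bound on the Taylor remainder. For larger $|z|$, bound $\chi$ and $\chi_k$ separately.

Now define

$$\hat\chi=\chi_k+(\chi-\chi_k)(1-\mathrm e^{-mz})(1-\phi^m).$$

We have $(1-\mathrm e^{-mz})/z=\phi\sum_{j<m}\mathrm e^{-jz}$ and $(1-\phi^m)/(1-\phi)=\sum_{j<m}\phi^j$. Hence $\hat\chi(Z)$ is computed by a program of length $O(m+k)$.

On $\tau\mathbb D$ we have $\operatorname{Re}z\ge\sigma^2/(2\tau)$. Also $|\phi(z)|\le\phi(\operatorname{Re}z)$, and $\phi(t)\le1-t/3$ on $[0,1]$. So both $|\mathrm e^{-z}|$ and $|\phi(z)|$ are at most $\mathrm e^{-\sigma^2/(6\tau)}$. For $m=\lceil6\mathsf c_2^2k\tau\rceil$ we obtain

$$|\chi-\hat\chi|\le3\big(\mathsf c_2\sigma\,\mathrm e^{-\mathsf c_2^2\sigma^2}\big)^k\le3\cdot2^{-k}\quad\text{on }\tau\mathbb D.$$

Take $k=\lceil\log_2(3/\delta)\rceil$ and apply von Neumann's inequality. ∎

**Lemma C.2.** *Let $Y=(U^{-1}+MI)^{-1}$. Then $Y$ has cost $1$ and $\|I-Y\|\le1$. The map $Y\chi(Z)$ has cost $n$, where $n=\tau$ with one length of local training and $n=1$ with two.*

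*Proof.* We have $Y=U(I+MU)^{-1}$ and $I+MU=(1+2M)I-2M\mathsf F$. So $(I+MU)^{-1}$ and $Y$ have cost $1$. Since $\langle U^{-1}v,v\rangle\ge0$, we get $\langle Yv,v\rangle\ge M\|Yv\|^2$, and hence $\|I-Y\|\le1$.

With one length, apply Lemma C.1. With two lengths,

$$Z^{-1}=(K/\tau)\,\phi(KA)\,(I-\mathrm e^{-KA})^{-1}$$

has cost $1$, because $\|\mathrm e^{-KA}\|\le1/\mathrm e$. Then $Y\chi(Z)=YZ^{-1}-(I+MU)^{-1}$ also has cost $1$. ∎

### C.2 Construction of the Preconditioner

On $\mathcal H_0\times\mathcal H$, define

$$\mathcal M(\theta,v)=(\Pi v,\ Z^{-1}v-\theta),\qquad\mathcal W(\theta,v)=(\theta/n,\ Mv),\qquad\mathcal K(\theta,v)=(0,\ \chi(Z)v).$$

Write $\|w\|_{\mathcal W}^2=\langle\mathcal Ww,w\rangle$.

**Lemma C.3.** *The map $\mathcal M^{-1}$ has cost $n\tau+K/\tau$.*

*Proof.* Let $\mathcal N=\mathcal W+\mathcal M-\mathcal K$. The solution of $\mathcal N(\theta,v)=(g,h)$ is

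$$\theta=(n^{-1}I+\Pi Y)^{-1}(g-\Pi Yh),\qquad v=Y\theta+Yh.$$

On $\mathcal H_0$, we have $n^{-1}I+\Pi Y=(1+n^{-1})I-\Pi(I-Y)$, so its inverse has cost $n$. The input $h$ appears only through $Yh$. By Lemma C.2, both $\mathcal N^{-1}$ and $\mathcal N^{-1}\mathcal K$ have cost $n$.

Next, $\langle\mathcal Nw,w\rangle\ge\|w\|_{\mathcal W}^2$, so $\|\mathcal N^{-1}\mathcal W\|_{\mathcal W}\le1$. By Lemma C.1, $\|\mathcal N^{-1}\mathcal K\|_{\mathcal W}\le1/2$. Hence

$$(\mathcal W+\mathcal M)^{-1}=(I+\mathcal N^{-1}\mathcal K)^{-1}\mathcal N^{-1}$$

has cost $n$.

Finally, let $\mathcal J=(\mathcal W+\mathcal M)^{-1}\mathcal W$, $w=(\theta,v)$ and $w'=(\theta',v')=\mathcal Jw$. Then $\mathcal W(w-w')=\mathcal Mw'$, and (1) gives

$$\|w\|_{\mathcal W}^2-\|w'\|_{\mathcal W}^2=\|w-w'\|_{\mathcal W}^2+2\langle Z^{-1}v',v'\rangle\ge M\|v-v'\|^2+\frac{\|v'\|^2}\tau+a\tau\|Z^{-1}v'\|^2.$$

Since $\theta'=Z^{-1}v'-M(v-v')$ and $a\tau\le1$, the right-hand side is at least $\|v'\|^2/\tau+\frac{a\tau}{2M}\|\theta'\|^2$. Therefore $\|\mathcal J\|_{\mathcal W}\le1-1/m$ with $m=O(\tau+K/(n\tau))$. The identity $\mathcal M^{-1}=(I-\mathcal J)^{-1}(\mathcal W+\mathcal M)^{-1}$ completes the proof. ∎

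Put $u_\star^c=\tau(\bar{\mathbf A}^c\theta_\star-\bar{\mathbf b}^c)$, so that $\Pi u_\star=0$ and $\|u_\star\|\le4\tau$. Without noise, (2) shows that

$$(\Pi u_k,\varrho_k)=\mathcal R_H(\theta_k-\theta_\star,\,u_k-u_\star),\qquad\mathcal R_H(\theta,v)=\big(\Pi v,\ \mathsf F_Hv-(I-\mathsf G_H)\theta\big).$$

The limit of $\mathcal R_H$ is $\mathcal R=\operatorname{diag}(I,I-\mathsf G)\,\mathcal M$, and $\|\mathcal R\|\le4$. Since $(I-\mathsf G)^{-1}$ has cost $K/\tau$, the map $\mathcal R^{-1}$ has cost $n\tau+K/\tau$.

Let $\mathcal X$ be a program of length $\tilde O(n\tau+K/\tau)$ that approximates $\mathcal R^{-1}$ within $1/16$. Then $\|I-\mathcal X\mathcal R\|\le1/4$. A program is a fixed noncommutative polynomial in contractions. By uniform convergence, its version $\mathcal X_H$ with $H$ local steps satisfies

$$\|I-\mathcal X_H\mathcal R_H\|\le1/2\tag{8}$$

on all instances, once $H$ exceeds a constant depending only on $(K,\tau)$.

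Each iteration of Algorithm 1 therefore takes $\tilde O(n\tau+K/\tau)$ rounds and halves the noiseless error. After $O(\log(K/\epsilon))$ iterations, the squared noiseless error is at most $\epsilon^2/2$. This gives both round counts of Theorem 5.1.

### C.3 Analysis of the Fluctuations

Below, $\mathsf c_K$ depends only on $(K,\tau)$ and may change from line to line. The answer to the $t$-th call is its conditional mean (2) plus a centered error $\Delta_t^c$. These errors are uncorrelated across calls and agents. Every computed vector is its noiseless value plus a deterministic linear function of the errors. It remains to bound the variance of $\theta_k$.

**One call.** Condition on the arguments $(\theta,\xi)$, and let $m_h$ be the mean of the $h$-th local iterate. Then $\|m_h-\theta^c_\star\|\le\|\theta-\theta^c_\star\|+\eta h\|\xi\|$. The deviation $\delta_h$ of the iterate from $m_h$ satisfies

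$$\delta_h=(I-\eta\mathbf A^c_h)\delta_{h-1}-\eta\big[(\mathbf A^c_h-\bar{\mathbf A}^c)(m_{h-1}-\theta^c_\star)+\mathbf A^c_h\theta^c_\star-\mathbf b^c_h\big].$$

The two terms are uncorrelated, because $\delta_{h-1}$ is centered and independent of the $h$-th sample. Also, A2 implies $\mathbb E\|(\mathbf A^c_h-\bar{\mathbf A}^c)v\|^2\le\|v\|^2$. Summing over local steps and averaging over agents gives

$$\mathbb E\|\Delta_t\|^2\le\frac{\mathsf c_K}H\big(1+\bar\sigma+\mathbb E\|\theta\|^2+\mathbb E\|\xi\|^2\big),\tag{9}$$

where the norms are those of $\mathcal H$.

**Uniform second moments.** Since the program is fixed, (8) implies the following stability property. Perturbing the answer to a call, or the output of an averaging step, by $\Delta$ changes every vector computed $j$ iterations later by at most $\mathsf c_K2^{-j}\|\Delta\|$.

All noiseless vectors are bounded by $\mathsf c_K$. Let $\nu_t=\max_{t'\le t}\mathbb E\|\Delta_{t'}\|^2$. Then (9) gives $\nu_t\le\mathsf c_KH^{-1}(1+\bar\sigma+\nu_{t-1})$. For $H\ge2\mathsf c_K$, we conclude that $\nu_t\le2\mathsf c_K(1+\bar\sigma)/H$ for all $t$.

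**Linear speed-up.** Consider a perturbation $\Delta\in\mathbb R^d$ of one answer of one agent $c$. First propagate it with the output of every averaging step set to zero. Then only agent $c$ is affected, and the server parameter is unchanged.

This evolution coincides with that of the first agent in a two-agent problem where both matrices equal $\bar{\mathbf A}^c$ and the perturbation is $(\Delta,-\Delta)$. Indeed, all averages vanish in that problem. By its stability property, the size of the evolution after $i$ iterations is at most $\mathsf c_K2^{-i}\|\Delta\|$.

The true evolution is this one plus the responses to the suppressed averages. Each average suppressed in iteration $i$ has norm at most $\mathsf c_K2^{-i}\|\Delta\|/N$. Applying stability again, the effect on the server parameter after $j$ iterations is at most $\mathsf c_K(j+1)2^{-j}\|\Delta\|/N$.

Summing over the uncorrelated errors gives

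$$\mathbb E\|\theta_k-\mathbb E\theta_k\|^2\le\frac{\mathsf c_K}{N^2}\sum_{j\ge0}(j+1)^24^{-j}\,\sup_t\sum_{c=1}^N\mathbb E\|\Delta_t^c\|^2\le\frac{\mathsf c_K(1+\bar\sigma)}{NH}.$$

This is at most $\epsilon^2/2$ under the stated condition on $H$. ∎

## Appendix D. Hard Instances as TD Problems: Proof of Corollary 5.2

Take $a=1-\gamma^2$. Let $(B^c,b^c)$ be an instance from Appendix A, so that $\|I-B^c\|\le\gamma^2$ and $\|b^c\|\le1$. By the singular value decomposition, the contraction $(I-B^c)/\gamma^2$ is the mean of a random orthogonal matrix $O^c$.

Let the state space be the unit sphere of $\mathbb R^d$, with a single action, features $\varphi(s)=s$, and rewards $r^c(s)=(1+\langle b^c,s\rangle)/2$. With probability $\gamma$, agent $c$ moves from $s$ to $(O^c)^\top s$, using a fresh copy of $O^c$. Otherwise it moves to a uniform point.

The uniform law is the unique invariant law, and the feature covariance is $I/d$. Moreover,

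$$\bar{\mathbf A}^c=\frac1d\big(I-\gamma^2\,\mathbb EO^c\big)=\frac{B^c}d,\qquad\bar{\mathbf b}^c=\frac{b^c}{2d}.$$

After rescaling its arguments and its answer, an expected TD call with step size $\eta$ is a noiseless call on $(B^c,b^c)$ with step size $\eta/d$. The TD solution is half the solution of that instance.

The dimension required in Theorem 4.1 does not depend on the step size. We can therefore apply the theorem with parameters $(\eta/d,H)$, which proves the bound for expected updates. For a linear method with sampled updates, $\mathbb E\hat\theta$ equals the output under expected updates, and Jensen's inequality gives the same bound. ∎
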